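# A Dichotomy for Full Stability in Weighted Networks with Regular Concave Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full stability, introduced by Castera, Fixary and Laraki (2026), extends the stability notion of matching theory to weighted networks with non-linear payoffs, larger coalitions and externalities. We determine how far efficient computation and two structural properties of stable matchings extend with it. We study classes of payoffs that contain the linear ones. Payoffs are concave and Lipschitz in an agent's own weights, are smooth or separable, have unique optimal choices, and have only positive externalities. Call a payoff *amplifying* if a forced change on one link can lead the agent to change their other links by a larger total amount.

On graphs, if no payoff is amplifying and externalities do not affect choices, an $\varepsilon$-fully stable network can be computed from the choice functions in time polynomial in the input size and $\log(1/\varepsilon)$. In every other case, the problem is PPAD-hard for some constant $\varepsilon>0$. On bipartite graphs, unless PPAD = FP, exactly two maximal classes admit efficient approximation: non-amplifying payoffs and substitutable payoffs, in both cases with choices unaffected by externalities. Finally, on graphs without externalities, the non-amplifying payoffs form the unique largest class for which the set of fully stable networks is always connected, and the unique largest class for which the rural hospitals theorem holds.

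## 1 Introduction

This paper asks how much of *matching theory* remains true in *weighted network formation*.

On the one hand, fractional matching on graphs is well understood. Stable outcomes can be computed efficiently, and each agent is equally busy in all of them, a fact known as the rural hospitals theorem [4, 26]. On the other hand, pairwise stable weighted networks exist for very general payoffs [7], but their existence comes from a topological argument that gives no efficient algorithm.

Castera, Fixary and Laraki [8] connect the two theories through *full stability*: the members of a coalition may raise its weight while lowering their other weights. Their framework goes beyond matching on graphs in three directions, namely non-linear payoffs, larger coalitions and externalities. They give a convergent algorithm for separable concave payoffs on bipartite graphs. They ask whether a polynomial algorithm exists in that case, and whether anything efficient is possible for non-linear payoffs on general graphs and hypergraphs.

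We answer the approximate version of these questions for every class of regular concave payoffs that contains the linear ones. The answer depends on whether a disturbance can grow as it travels through the network.

### 1.1 Contributions

Throughout, payoffs satisfy the regularity assumptions of Section 2, and linear agents are always allowed. An agent is *non-amplifying* (NA) if a forced change on one link never makes them change their other links by a larger total amount. An agent is *non-reactive* (NR) if externalities do not affect their choices. Every separable payoff is non-amplifying, and so are many payoffs with complementarities (Proposition 3.1).

Our first contribution is a classification of the complexity of full stability (Theorem 3.3). On graphs, (NR) and (NA) give a polynomial algorithm. Any single payoff that violates either condition, however slightly, makes the problem PPAD-hard at some constant precision. So do coalitions of three agents.

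Our second contribution is the corresponding classification for two-sided markets (Theorem 3.4), where substitutability (SUB) gives exactly one more maximal tractable class. As a consequence, among strictly increasing payoffs without externalities, any complementarity causes hardness, even on bipartite graphs (Corollary 3.7).

Our third contribution needs no complexity assumption. On graphs without externalities, (NA) is necessary and sufficient to guarantee that the set of fully stable networks is connected, and also to guarantee the rural hospitals theorem (Theorem 3.5). For twice continuously differentiable payoffs it yields generic uniqueness, whereas any strictly concave amplifying payoff allows robust multiplicity (Proposition 3.6).

| Payoffs in the class | Bipartite graphs | Graphs | Hypergraphs |
|---|---|---|---|
| all (NR) and (NA) | polynomial in $\log(1/\varepsilon)$ | polynomial in $\log(1/\varepsilon)$ | hard |
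| all (NR) and (SUB), not all (NA) | polynomial in $\Lambda\Vert\alpha\Vert/\varepsilon$ | hard | hard |
| any other class | hard | hard | hard |

*Figure 1: Computing an $\varepsilon$-fully stable network. Running times are also polynomial in the input size. "Hard" means PPAD-hard for some constant $\varepsilon$. Here $\Lambda$ is a Lipschitz constant and $\Vert\alpha\Vert$ is the total capacity.*

The algorithms combine known fixed-point tools. The main novelty is the converse, which must start from an arbitrary payoff known only to violate one inequality at one pair of points.

### 1.2 Literature on Network Formation Theory

Pairwise stability is due to Jackson and Wolinsky [22], and its weighted version to Bich and Morhaim [7]. Bich and Fixary [6] prove that the number of pairwise stable weighted networks is generically odd for broad classes of games. Herings and Zhan [20] compute such networks by a homotopy method. Budgets, hypergraphs and full stability are introduced in [8], and refinements under budget constraints are studied in [17].

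### 1.3 Literature on Matching Theory and Fixed Points

For linear payoffs on bipartite graphs, Baïou and Balinski [4] give a polynomial algorithm and prove generic uniqueness. Alkan and Gale [3] treat substitutable choice functions. For integer choice functions that are substitutable, size monotone and "gapless", Karzanov [23] gives weakly polynomial algorithms, including on non-bipartite graphs. Che, Kim and Kojima [9] show that divisibility restores existence under complementarities. Stable fractional matchings exist on graphs [1] and on hypergraphs [2], where finding one is already known to be PPAD-hard [24, 21, 12].

Hatfield and Milgrom [19] derive the rural hospitals theorem from substitutability and the law of aggregate demand, and show that this law cannot be dropped. Theorem 3.5 identifies the right condition for divisible links when substitutability is not assumed.

The closest precedent for our approach is the work of Mayr and Subramanian [25], Subramanian [27] and Feder [16] on Boolean networks. They view stable matching as a fixed-point problem for gates that cannot duplicate a signal, and they identify duplication as the source of NP-hardness. Feder expresses this as non-expansiveness in the Hamming distance. Condition (NA) is its continuous counterpart.

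Our map on offers adapts those of Fleiner [18] and of [19]. The high-precision algorithm calls the recent method of Fan and Kim [15] for $\ell_1$-non-expansive maps; Chen and Daskalakis [10] obtained such a method concurrently. Our reductions start from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [13].

### 1.4 Outline

Section 2 presents the model. Section 3 defines amplification and states the main results. Section 4 proves their positive parts, and Section 5 their negative parts. Section 6 discusses what remains open. Omitted proofs are in the appendix.

## 2 Reminders and Standing Assumptions

We write $\|\cdot\|$ for the $\ell_1$ norm. A *network game* is a tuple $\Gamma=(\mathcal N,\mathcal E,u,\alpha,\beta)$. Here $\mathcal N$ is a finite set of agents, $\mathcal E$ is a set of coalitions with at least two members each, $u_i$ is the payoff of agent $i$, $\alpha_C\ge0$ is the capacity of coalition $C$, and $\beta_i>0$ is the budget of $i$. A coalition of two agents is a *link*.

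Let $\mathcal E^i$ be the set of coalitions containing $i$, and let $x^i$ be the restriction of $x\in\mathbb R^{\mathcal E}$ to $\mathcal E^i$. The feasible networks are
$$X^{\alpha,\beta}=\{x: 0\le x\le\alpha,\ \|x^i\|\le\beta_i\text{ for all }i\}.$$

**Definition 2.1 (Fully stable network).** Let $\varepsilon\ge0$. A network $x\in X^{\alpha,\beta}$ is *$\varepsilon$-fully stable* if every $y\in X^{\alpha,\beta}$ satisfies the following.

1. If $y\le x$ and $y=x$ outside $\mathcal E^i$, then $u_i(y)\le u_i(x)+\varepsilon$.
2. If $y_C\ge x_C$, if $y_{C'}\le x_{C'}$ for all $C'\ne C$, and if $y_{C'}=x_{C'}$ whenever $C'\cap C=\emptyset$, then $u_i(y)\le u_i(x)+\varepsilon$ for some $i\in C$.

For $\varepsilon=0$ this is the full stability of [8].

**Definition 2.2 (Type).** A *type* consists of a budget $\beta>0$ and a function $v(y,w)$ of *own weights* $y\in[0,a]^d$ and *observed weights* $w\in[0,a]^{d'}$, satisfying the three assumptions below. It has *no externalities* if $d'=0$.

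**Assumption (PE).** The function $v$ is continuous, and non-decreasing in $w$.

**Assumption (RC).** There is $\Lambda>0$ such that each $v(\cdot,w)$ is $\Lambda$-Lipschitz and is the sum of a continuously differentiable concave function and a separable concave function.

**Assumption (U).** For all $z\in[0,a]^d$ and all $w$, the function $v(\cdot,w)$ has a unique maximizer on $\{y:0\le y\le z,\ \|y\|\le\beta\}$.

We denote this maximizer by $\mathrm{Ch}(z,w)$, the *choice* from the *offers* $z$, and the maximum by $\hat v(z,w)$. We omit $w$ when it is fixed or irrelevant. Concavity is joint in the own weights. For non-separable payoffs this is stronger than the component-wise concavity of [8].

A type is *linear* if it has no externalities and $v$ is linear with distinct non-zero coefficients. Such an agent fills their budget greedily with the offers that have positive coefficients.

Agent $i$ *has type* $(v,\beta)$ if $\beta_i=\beta$ and $u_i(x)=v(x^i,w^i)$ for some ordering of $\mathcal E^i$. Here $w^i$ lists the weights of $d'$ coalitions outside $\mathcal E^i$, which $i$ *observes*. All coalitions involved must have capacity at most $a$. For a set $\mathcal T$ of types, a *$\mathcal T$-game* is a game in which every agent is linear or has a type in $\mathcal T$.

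In computational statements, the input lists the hypergraph, the assignment of types and observed coalitions, rational capacities, the rational data of the linear agents, and a common Lipschitz constant $\Lambda$. Algorithms may evaluate choice functions to precision $2^{-k}$, at a cost polynomial in $k$ and the length of the query.

Given capacities, write $y[S]$ for the vector $y$ with the coordinates in $S$ raised to their capacities.

**Lemma 2.3.** *Every type has the following properties.*

1. *$\mathrm{Ch}$ and $\hat v$ are continuous, and $\hat v$ is non-decreasing and $\Lambda$-Lipschitz in $z$.*
2. *Fix $w$ and $z_{-e}$, and let $m=\mathrm{Ch}_e(a,z_{-e})$. Then $\mathrm{Ch}_e(s,z_{-e})=\min\{s,m\}$, and $\mathrm{Ch}(s,z_{-e})$ is constant for $s\ge m$.*
3. *Fix $w$. If $\mathrm{Ch}(y)=y$ and $\mathrm{Ch}(y[e])=y$ for each $e\in S$, then $\mathrm{Ch}(y[S])=y$.*

The proof is in Appendix A.1. We next express stability through the individual gains
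$$g_i(x)=\hat v_i(x^i,w^i)-u_i(x),\qquad g_i(x,C)=\hat v_i(x^i[C],w^i)-u_i(x).$$
Call a game *plain* if two coalitions share at most one agent, and no agent observes a coalition that intersects one of their own. Games on graphs without externalities are plain.

**Lemma 2.4.** *Let $x\in X^{\alpha,\beta}$.*

1. *If $g_i(x)\le\varepsilon$ for all $i$ and $\min_{i\in C}g_i(x,C)\le\varepsilon$ for all $C$, then $x$ is $\varepsilon$-fully stable.*
2. *If the game is plain and $x$ is $\varepsilon$-fully stable, then $g_i(x)\le\varepsilon$ for all $i$, and $\min_{i\in C}g_i(x,C)\le\varepsilon+\sqrt{\Lambda\alpha_C\varepsilon}$ for all $C$.*

The proof is in Appendix A.2.

## 3 Amplification: Definition and Main Results

**Assumption (NR).** A type is *non-reactive* if $\mathrm{Ch}(z,w)$ does not depend on $w$.

The next two conditions concern non-reactive types. Let $z'$ be obtained from $z$ by raising one coordinate $e$, and put $\Delta=\mathrm{Ch}(z')-\mathrm{Ch}(z)$. By Lemma 2.3, $0\le\Delta_e\le z'_e-z_e$.

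**Assumption (NA).** The type is *non-amplifying* if, for all such $z,z'$,
$$\sum_{f\ne e}|\Delta_f|\le\Delta_e .$$

**Assumption (SUB).** The type is *substitutable* if, for all such $z,z'$, we have $\Delta_f\le0$ for every $f\ne e$.

### 3.1 Link with Matching Theory

The *law of aggregate demand* says that $\|\mathrm{Ch}(z)\|$ is non-decreasing in $z$. Clearly (NA) implies this law, and the two are equivalent under (SUB). However, (NA) also allows complementarities.

**Proposition 3.1.** *Consider a type without externalities.*

1. *If $v$ is separable, it satisfies (SUB) and (NA).*
2. *If $v$ is strictly increasing in every weight, then (NA) and (SUB) are equivalent.*
3. *Let $v(y)=q\cdot y-\frac12y^\top K^{-1}y$ and $\beta\ge da$, where $K$ is symmetric positive definite and $K_{ee}\ge\sum_{f\ne e}|K_{ef}|$ for all $e$. Then (NA) holds, whatever the signs of the entries $K_{ef}$.*

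The proof is in Appendix A.3.

**Example 3.2.** Take $a=1$ and $\beta=2$. The payoff $y_1+y_2-3(y_1-y_2)^2$ is used in [8, Section 5.2] to show that the algorithm of that paper can fail without separability. Its choice function is
$$\mathrm{Ch}(z)=\big(\min\{z_1,z_2+\tfrac16\},\ \min\{z_2,z_1+\tfrac16\}\big).$$
It satisfies (NA), so our algorithms apply to it.

For $|\mu|\le2$, the payoff $10y_1-\frac12(y_2+\mu y_1-\frac12)^2$ has
$$\mathrm{Ch}(z)=\big(z_1,\ \min\{z_2,(\tfrac12-\mu z_1)^+\}\big).$$
It satisfies (NA) exactly when $|\mu|\le1$, and (SUB) exactly when $\mu\ge0$.

### 3.2 Statement of the Results

**Theorem 3.3.** *Let $\mathcal T$ be a set of types and $r\ge2$. Consider $\mathcal T$-games whose coalitions have at most $r$ members.*

1. *If $r=2$ and all types in $\mathcal T$ satisfy (NR) and (NA), then an $\varepsilon$-fully stable network can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*
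2. *Otherwise, there is a constant $\varepsilon>0$ for which computing an $\varepsilon$-fully stable network is PPAD-hard.*

**Theorem 3.4.** *Let $\mathcal T$ be a set of types. Consider $\mathcal T$-games on bipartite graphs.*

1. *Suppose that all types in $\mathcal T$ satisfy (NR), and that either all satisfy (NA) or all satisfy (SUB). Then an $\varepsilon$-fully stable network can be computed in time polynomial in the input size and $\Lambda\|\alpha\|/\varepsilon$.*
2. *Otherwise, there is a constant $\varepsilon>0$ for which the problem is PPAD-hard, even when all agents on one side are linear.*

In both theorems, the hard games admit a fully stable network, use at most two types from $\mathcal T$, and have bounded degrees, capacities and Lipschitz constants.

The two tractable classes of Theorem 3.4 cannot be mixed. In Example 3.2, each of the types $\mu=2$ and $\mu=-1/100$ is tractable on bipartite graphs, but markets containing both are hard.

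**Theorem 3.5.** *Let $\mathcal T$ be a set of types without externalities. The following are equivalent.*

1. *Every type in $\mathcal T$ satisfies (NA).*
2. *In every $\mathcal T$-game on a graph, the set of fully stable networks is connected.*
3. *In every $\mathcal T$-game on a graph, each linear agent has the same total weight $\|x^i\|$ in all fully stable networks.*

*They remain equivalent if (2) and (3) are restricted to bipartite graphs. Under (1), the set in (2) is non-empty and path-connected, and (3) holds for every substitutable agent.*

For the next result, let $\Gamma_{p,\beta'}$ be obtained from $\Gamma$ by using the budgets $\beta'$ and charging both members of each link $C$ the cost $p_Cx_C$, where $p\in\mathbb R^{\mathcal E}$.

**Proposition 3.6.** *Consider games on graphs without externalities.*

1. *Suppose that all payoffs of $\Gamma$ are twice continuously differentiable. Outside a Lebesgue-null set of $(p,\beta')$, if all agents of $\Gamma_{p,\beta'}$ have types satisfying (NA), then $\Gamma_{p,\beta'}$ has exactly one fully stable network.*
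2. *If a strictly concave type $\tau$ violates (NA), there is a bipartite $\{\tau\}$-game $\Gamma$ such that $\Gamma_{p,\beta'}$ has at least two fully stable networks for all $(p,\beta')$ near $(0,\beta)$.*

The proof is in Appendix A.5. Combining Proposition 3.1(2) with Theorems 3.3 and 3.4 gives the following.

**Corollary 3.7.** *Let $\tau$ be a type without externalities whose payoff is strictly increasing in every weight. If $\tau$ is substitutable, then Theorem 3.3(1) applies to $\{\tau\}$-games on all graphs. If it is not, then computing an $\varepsilon$-fully stable network of a bipartite $\{\tau\}$-game is PPAD-hard for some constant $\varepsilon>0$.*

## 4 Full Stability: Algorithms and Structure

In this section, $(\mathcal N,\mathcal E)$ is a graph and all agents satisfy (NR).

### 4.1 Offers and Rejections

An *offer profile* $z$ gives each agent $i$ a vector $z^i$ with $0\le z^i\le\alpha^i$. Let $Z$ be the box of all offer profiles. Agent $i$ rejects $R_i(z^i)=z^i-\mathrm{Ch}_i(z^i)$. For each link $C=\{i,j\}$, define
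$$T(z)^j_C=\alpha_C-R_i(z^i)_C,\qquad x(z)_C=\min\{\mathrm{Ch}_i(z^i)_C,\ \mathrm{Ch}_j(z^j)_C\}.$$
Thus $T:Z\to Z$ offers each agent what their partner has not rejected. The network $x(z)$ is feasible.

**Lemma 4.1.** *If agent $i$ satisfies (NA), then $R_i$ is non-expansive for $\|\cdot\|$. If all agents do, then $T$ is non-expansive. If agent $i$ satisfies (SUB), then $R_i$ is non-decreasing.*

*Proof.* When one offer $z_e$ rises by $t$, coordinate $e$ of the rejection changes by $t-\Delta_e\ge0$, and each other coordinate $f$ changes by $-\Delta_f$. Under (NA) this change has norm at most $t$. Under (SUB) it is non-negative. Changing one offer at a time gives the claims on $R_i$. Finally,
$$\|T(z)-T(z')\|=\sum_i\|R_i(z^i)-R_i(z'^i)\|.\qquad\square$$

**Lemma 4.2.**

1. *Let $z\in Z$, $\rho=\|T(z)-z\|$, $0\le x\le x(z)$ and $\eta=\|x(z)-x\|$. Then $x$ is $\Lambda(2\rho+\eta)$-fully stable. If $\rho=0$, then $x(z)^i=\mathrm{Ch}_i(z^i)$ for all $i$.*
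2. *Without externalities, every fully stable network equals $x(z)$ for a fixed point $z$ of $T$ in which each link $C$ has a member $i$ with $z^i_C=\alpha_C$.*

*Proof.* (1) Put $y^i=\mathrm{Ch}_i(z^i)$. For $C=\{i,j\}$,
$$(T(z)-z)^i_C=\alpha_C-z^i_C-z^j_C+y^j_C .\tag{4.1}$$
Subtract the same identity with $i$ and $j$ exchanged, and sum the absolute values over $C$. This gives $\|y^i-x(z)^i\|\le\rho$. Hence
$$\hat v_i(z^i,w^i)-u_i(x)\le\Lambda(\rho+\eta).$$
Since $x^i\le z^i$, the same bound holds for $g_i(x)$.

Now fix $C=\{i,j\}$. If $y^i_C<z^i_C$, then raising $z^i_C$ to $\alpha_C$ does not change the choice of $i$, by Lemma 2.3(2). So $g_i(x,C)\le\Lambda(\rho+\eta)$. The case $y^j_C<z^j_C$ is symmetric. In the remaining case, (4.1) gives $\alpha_C-z^i_C\le\rho$, so $g_i(x,C)\le\Lambda(2\rho+\eta)$ by Lemma 2.3(1). Lemma 2.4(1) concludes.

(2) Let $x$ be fully stable. By Lemma 2.4(2), all $g_i(x)$ vanish, and we can assign each link $C$ to a member $i$ with $g_i(x,C)=0$. Let $S_i$ be the set of links assigned to $i$, and put $z^i=x^i[S_i]$. By (U) and Lemma 2.3(3), $\mathrm{Ch}_i(z^i)=x^i$. Since $z^i_C+z^j_C=\alpha_C+x_C$, the expression (4.1) vanishes. $\square$

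### 4.2 The Non-Amplifying Case

We use two known results.

**Theorem (Baillon–Bruck [5]; see also [11]).** *Let $T$ be a non-expansive self-map of a convex set of diameter $D$ in a normed space. The sequence $z_{k+1}=(z_k+T(z_k))/2$ satisfies $\|T(z_k)-z_k\|\le 2D/\sqrt{\pi k}$ for $k\ge1$.*

**Theorem (Fan–Kim [15, Theorem 1]).** *Let $F:[0,1]^n\to[0,1]^n$ be $\ell_1$-non-expansive, and suppose that it can be evaluated at dyadic points to any requested precision. A deterministic algorithm finds a dyadic $y$ with $\|F(y)-y\|\le\rho$, using a number of evaluations and bit operations polynomial in $n$ and $\log(1/\rho)$.*

The first result gives a decentralized procedure.

> **Algorithm 1: Averaged Deferred Acceptance.** Start from any $z_0\in Z$, and repeat $z_{k+1}=(z_k+T(z_k))/2$. The network at round $k$ is $x(z_k)$.

**Proposition 4.3.** *If all agents satisfy (NA), then $x(z_k)$ is $8\Lambda\|\alpha\|/\sqrt{\pi k}$-fully stable. The offers $z_k$ converge to a fixed point $\ell(z_0)$ of $T$, and the map $\ell$ is continuous.*

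*Proof.* The box $Z$ has diameter $2\|\alpha\|$. The first claim follows from Lemmas 4.1 and 4.2 and the Baillon–Bruck bound. That bound also shows that any cluster point of $(z_k)$ is a fixed point. The distance from $z_k$ to a fixed point is non-increasing, so the sequence converges. The map $\ell$ is a pointwise limit of non-expansive maps, hence non-expansive. $\square$

*Proof of Theorem 3.3(1).* Linear agents satisfy (NA) by Proposition 3.1. Let $M$ be a positive integer bounding all capacities. Let $z(y)$ be the vector $My$ truncated coordinate-wise to $Z$. The map $F(y)=T(z(y))/M$ is a non-expansive self-map of the unit cube, and
$$\|T(z(y))-z(y)\|\le M\|F(y)-y\|.$$
The Fan–Kim algorithm therefore gives $z$ with $\|T(z)-z\|\le\varepsilon/(3\Lambda)$. Return a rational network $x$ with $0\le x\le x(z)$ and $\|x(z)-x\|\le\varepsilon/(3\Lambda)$, and apply Lemma 4.2. $\square$

For separable payoffs, (U) can be dispensed with. This extends the algorithmic setting of [8] to all graphs, under a Lipschitz assumption.

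**Corollary 4.4.** *Consider a game on a graph with rational budgets, rational capacities at most $1$, and payoffs $u_i(x)=\sum_Cu_{i,C}(x_C)$. Suppose that $u_{i,C}$ is non-decreasing for $i\notin C$. Suppose that for $i\in C$ it is concave and $\Lambda$-Lipschitz on $[0,1]$, and can be evaluated to $k$ bits in polynomial time. Then an $\varepsilon$-fully stable network can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* The terms with $i\notin C$ cannot increase in a deviation involving $i$, so we may drop them. Subtract $\varepsilon x_C^2/(2|\mathcal E|)$ from each remaining term. This changes the gain from any deviation by at most $\varepsilon/2$. The new payoffs are separable and strongly concave. They therefore satisfy (U) and (NA), and their choice functions can be evaluated by the ellipsoid method [14]. Apply Theorem 3.3(1) with precision $\varepsilon/2$. $\square$

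*Proof of Theorem 3.5, assuming (1).* By Lemma 4.2 and Proposition 4.3, the set of fully stable networks is the image of the box $Z$ under the continuous map $z\mapsto x(\ell(z))$. It is thus non-empty and path-connected.

Take two fixed points of $T$. Their distance equals the distance between their images. So the non-expansiveness inequality for each $R_i$ is an equality.

Fix a substitutable agent, with offers $z$ and $z'$ at these two points. Let $\bar z$ be the coordinate-wise maximum of $z$ and $z'$. By the law of aggregate demand, the numbers
$$h=\|\mathrm{Ch}(\bar z)\|-\|\mathrm{Ch}(z)\|,\qquad h'=\|\mathrm{Ch}(\bar z)\|-\|\mathrm{Ch}(z')\|$$
are non-negative. Since $R$ is non-decreasing, $\|R(\bar z)-R(z)\|=\|\bar z-z\|-h$, and likewise for $z'$. Therefore
$$\|z-z'\|=\|R(z)-R(z')\|\le\|\bar z-z\|+\|\bar z-z'\|-h-h'=\|z-z'\|-h-h'.$$
So $h=h'=0$, and the agent has the same total weight in both networks. $\square$

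### 4.3 The Bipartite Case with Substitutes

*Proof of Theorem 3.4(1).* Only the case (SUB) remains, and the argument is the usual one for deferred acceptance. Let $U$ and $V$ be the two sides. By Lemma 4.1, $T(z)^U$ is a non-increasing function of $z^V$ alone, and $T(z)^V$ is a non-increasing function of $z^U$ alone.

Start with full offers to $U$ and zero offers to $V$. Then
$$z^U\ge T(z)^U,\qquad z^V\le T(z)^V.$$
At each step, evaluate every coordinate of $T(z)$ within $\eta$. If some estimate differs from the corresponding coordinate of $z$ by at least $2\eta$, move that coordinate by $\eta$ toward it. Both inequalities are preserved.

Offers to $U$ only fall and offers to $V$ only rise, so there are at most $2\|\alpha\|/\eta$ moves. At the end, $\|T(z)-z\|\le6|\mathcal E|\eta$. Take $\eta=\varepsilon/(18\Lambda|\mathcal E|)$ and finish as in the proof of Theorem 3.3(1). $\square$

## 5 Full Stability: Hardness and Counter-examples

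We first describe games whose fully stable networks behave like circuits. We then turn an arbitrary violation of our conditions into an amplifier of unlimited gain.

### 5.1 Circuits

**Definition 5.1 (Circuit).** A *circuit* is a plain game in which each coalition has one member called its *tail*, the others being its *heads*. A coalition is an *output* of its tail and an *input* of its heads. We require the following.

1. Each linear agent has positive coefficients, larger on inputs than on outputs, and a budget at least the total capacity of their inputs.
2. Each other agent $i$ has only linear heads on their outputs. Such an agent has at most one input $C$, and it satisfies $\mathrm{Ch}_i(\alpha^i,w)_C=\alpha_C$ for all $w$.

Let $O_i$ be the set of outputs of $i$. The *gate equation* of $i$ is
$$x^i=\mathrm{Ch}_i(x^i[O_i],w^i).\tag{5.1}$$
On the inputs of $i$, it holds for every $x$ with $0\le x\le\alpha$. This follows from greedy choice for linear agents, and from Lemma 2.3(2) for the others. So (5.1) expresses the outputs of $i$ as a continuous function of their inputs and observed weights.

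**Lemma 5.2.** *The fully stable networks of a circuit are exactly the solutions of the gate equations with $0\le x\le\alpha$, and at least one exists.*

*Moreover, fix $\eta>0$ and a finite list of agent specifications, each consisting of a type, capacities and a set of inputs. There is $\varepsilon>0$ such that, in every circuit built from this list, every $\varepsilon$-fully stable network satisfies each gate equation up to an error of norm at most $\eta$.*

*Sketch of proof.* A head wants more of an input until it is at capacity. So the weight of each coalition is decided by its tail. The uniform statement follows by compactness. The full proof is in Appendix A.4. $\square$

We call agents *workers* or *firms*. All workers are linear. A *wire* is a link whose tail is a firm and whose head is a worker. A wire of capacity $c$ *carries* the bit $b\in\{0,1\}$ if its weight is $bc$.

A *module* is a part of a circuit, with input wires and output wires, in which the dependencies through inputs and observations are acyclic. Through the gate equations it computes a continuous function. We need three elementary modules.

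- A *sink* is a worker with one input and no output. Unused wires always go to sinks.
- A *constant* is a linear firm with no input and one output, and with enough budget to fill it.
- A *pour* has any number of input wires, of total weight $A$. They enter a worker whose budget $B$ exceeds their total capacity. The worker's only output has capacity $B$, hence weight $B-A$. It enters a linear firm with budget $B$, whose output wires have capacities $c_1,\dots,c_k$ in order of preference. Output $j$ has weight
$$\min\{c_j,\ (A-c_1-\dots-c_{j-1})^+\}.$$

At the end of each construction, we replace every wire by a path through a new pour with one output of the same capacity. An observed wire is represented by the first link of its path. This changes no computed value. In all our constructions, a worker has at most one output and a firm at most one input. So after the replacement, two agents share at most one coalition. Observed coalitions will contain no partner of the observer, so the resulting game is plain.

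### 5.2 From a Single Violation to an Amplifier

A *probe* is a module with one input wire, of capacity $\delta>0$. Let $y_f(b)$ be the weight of its output wire $f$ when the input carries $b$, and put
$$P=\sum_f\big(y_f(1)-y_f(0)\big)^+,\qquad Q=\sum_f\big(y_f(0)-y_f(1)\big)^+.$$
The probe *expands* if $P+Q>\delta$, and it *reverses* if $Q>0$. A module is *bipartite* if each of its coalitions consists of one worker and one firm, and no agent plays both roles.

**Lemma 5.3.** *The following probes exist, with rational capacities and rational linear agents.*

1. *A non-reactive type violating (NA) gives a bipartite expanding probe.*
2. *A non-reactive type violating (SUB) gives a bipartite reversing probe.*
3. *A type violating (NR) gives a bipartite probe that both expands and reverses.*
4. *Linear agents and one coalition of three give an expanding probe.*
5. *One linear agent acting as both worker and firm gives a reversing probe.*

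*Proof.* (1) and (2). Take a violation at offers $(s,z_{-e})$ and $(s',z_{-e})$, with $s<s'$. By Lemma 2.3(2), we may assume that $s'\le m=\mathrm{Ch}_e(a,z_{-e})$. In case (1) the violation then reads $\sum_{f\ne e}|\Delta_f|>s'-s$. In case (2) it reads $\Delta_f>0$ for some $f\ne e$. Both inequalities are strict. By continuity, we may take $s,s',z_{-e}$ rational, with $0<s<s'<m$.

Put $\delta=s'-s$. The input wire enters a worker with budget $s'$. The worker's output is a link $e$ of capacity $s'$, so its weight is $s'-b\delta$. The head of $e$ is a firm of the given type, whose other links are output wires of capacities $z_{-e}$. Any observed variables of this firm are attached to separate constant wires. Then $y_f(1)-y_f(0)=-\Delta_f$, which proves both claims.

(3) There are $z,w,w'$ with $\mathrm{Ch}(z,w)\ne\mathrm{Ch}(z,w')$. Changing one coordinate at a time and using continuity, we may take them rational, with $w$ and $w'$ differing in a single coordinate, where their values satisfy $0<s<s'$. Put $\delta=s'-s$.

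Send the input through a path of four linear agents, alternately workers and firms. Their budgets are $s',\ s+s',\ s',\ \delta$, and their outputs have capacities $s',s',\delta,\delta$. The weights of these outputs are
$$s'-b\delta,\qquad s+b\delta,\qquad \delta-b\delta,\qquad b\delta .$$
The last one is an output of the probe, so $P\ge\delta$.

Add a firm of the given type with no input and with output wires of capacities $z$. In the distinguished coordinate, it observes the first or the second of the four links above. In the other coordinates, it observes constant wires with the values of $w$. Its outputs differ for $b=0$ and $b=1$, and the two options exchange the roles of these bits. So one of the options gives $Q>0$.

(4) The input enters a worker whose output is a coalition with two firms as heads. Each firm has one output wire. With all budgets and capacities equal to $\delta$, both outputs carry $b$.

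(5) Give the agent budget $\delta$, one input and one output, both of capacity $\delta$. The output carries $1-b$. $\square$

A probe is controlled only at two input values. Its outputs may also move in opposite directions, which linear agents cannot correct in a bipartite graph. The next lemma overcomes both difficulties by amplifying a bit and its negation together.

**Lemma 5.4.** *Suppose that an expanding probe is available. There is a rational $c>0$ with the following properties.*

1. *For every rational $L>0$ there is a module $\mathrm{AMP}_L$, with one input of capacity $c$ and one output of capacity $L$, whose output carries $b$ whenever its input does.*
2. *If a reversing probe is also available, there is a module $\mathrm{NOT}$, with one input and one output of capacity $c$, whose output carries $1-b$ whenever its input carries $b$.*

*These modules are bipartite if the probes are.*

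*Proof.* We first clean the outputs of a probe. Let $S(b)$ be the total weight of the outputs that increase with $b$, so that $S(1)-S(0)=P$. For a rational $P'$ with $0<P'<P$, choose a rational $\theta\in[S(0),S(1)-P']$. Pour these outputs into two wires of capacities $\theta$ and $P'$. The second wire carries $b$.

In the same way, for any rational $0<Q'<Q$, the decreasing outputs give a wire of capacity $Q'$ that carries $1-b$. If $P$ or $Q$ is zero, we omit the corresponding wire and set $P'$ or $Q'$ to zero. For the expanding probe, we can arrange that $P'+Q'=\gamma\delta$ with $\gamma>1$. Put
$$c=\frac{4\gamma\delta}{\gamma-1}.$$

(1) A *bundle* is a set of wires, each of which is either *positive*, carrying $b$, or *negative*, carrying $1-b$. Its *mass* $M$ is its total capacity.

Given a bundle, pour its positive wires into as many wires of capacity $\delta$ as their total capacity can fill. Do the same with its negative wires. This loses mass at most $2\delta$. Apply a cleaned expanding probe to each resulting wire. The outputs form a new bundle. If $M\ge c$, its mass is at least
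$$\gamma(M-2\delta)\ge\frac{\gamma+1}{2}\,M .$$

Start from the input wire, whose mass is $c$. After finitely many rounds, the mass is at least $2\max\{L,c\}$. So the wires of one sign have total capacity at least $\max\{L,c\}$. If this sign is positive, pour them into one wire of capacity $L$. If it is negative, pour them into one wire of capacity $c$, apply the same rounds again, and pour the corresponding wires into one wire of capacity $L$. The two negations cancel.

(2) A cleaned reversing probe has an input of some capacity $\delta'$ and a negative output of capacity $Q'>0$. Let $k=\lceil c/Q'\rceil$. Apply $\mathrm{AMP}_{k\delta'}$ and pour its output into $k$ wires of capacity $\delta'$. Apply the cleaned probe to each, and pour the $k$ negative outputs into one wire of capacity $c$. $\square$

### 5.3 The Reduction

An instance of Pure-Circuit has variables with values in $\{0,1,\bot\}$, each of which is the output of exactly one gate. The task is to satisfy all gates, which are of two kinds.

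- A NOR gate has two inputs and one output. If both inputs are $0$, the output must be $1$. If some input is $1$, the output must be $0$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

**Theorem (Deligkas–Fearnley–Hollender–Melissourgos [13]).** *Pure-Circuit is PPAD-complete.*

We may assume that each variable is used at most once as an input. Indeed, multiple uses can be replaced by the leaves of a tree of PURIFY gates, and a solution of the new instance restricts to a solution of the original one.

*Proof of Theorems 3.3(2) and 3.4(2).* In Theorem 3.3(2), Lemma 5.3 gives an expanding probe by (1), (3) or (4), and a reversing probe by (5). In Theorem 3.4(2), it gives bipartite probes of both kinds, either by (3) or by (1) and (2). So Lemma 5.4 applies.

Represent each variable by a wire of capacity $4c$. Read its weight $A$ as $0$ if $A\le c$, as $1$ if $A\ge3c$, and as $\bot$ otherwise.

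*PURIFY.* Pour the input into three wires of capacity $c$. Send the second and the third through copies of $\mathrm{AMP}_{4c}$. If $A\le c$, both outputs are empty. If $A\ge3c$, both are full. In all cases, either $A\le2c$ and the last output is empty, or $A\ge2c$ and the first output is full.

*NOR.* Pour each input into two wires of capacity $c$, and keep the second. Pour the two kept wires into one wire of capacity $c$. This wire is empty if both inputs read $0$, and full if one of them reads $1$. Apply $\mathrm{NOT}$ and then $\mathrm{AMP}_{4c}$.

These two modules do not depend on the instance. Connecting copies of them gives a circuit of linear size, built from a fixed finite list of specifications. It is bipartite if the probes are, and all its non-linear agents are firms. It has a fully stable network by Lemma 5.2.

Each module is a finite acyclic composition of continuous maps on compact sets. Hence there is $\eta>0$ with the following property: if its gate equations hold within $\eta$, then its outputs are within $c$ of the exact values determined by its actual inputs. Take the corresponding $\varepsilon$ from Lemma 5.2. In an $\varepsilon$-fully stable network, an output that should be empty then reads $0$, and an output that should be full reads $1$. The values read on the wires therefore solve the instance. $\square$

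### 5.4 Counter-examples to the Structure Theorems

*End of the proof of Theorem 3.5.* Suppose that some type violates (NA). Lemmas 5.3(1) and 5.4(1) give a bipartite $\mathrm{AMP}_{4c}$.

Take a wire of capacity $4c$, and call its weight $A$. Pour it into two wires of capacity $c$. Send the first to a sink. Send the second through $\mathrm{AMP}_{4c}$, whose output is the wire we started from.

Going once around this loop defines a continuous map $\varphi:[0,4c]\to[0,4c]$, with $\varphi=0$ on $[0,c]$ and $\varphi=4c$ on $[2c,4c]$. By Lemma 5.2, the fully stable networks correspond exactly to the solutions of $A=\varphi(A)$.

Both $0$ and $4c$ are solutions, and no point of $(0,c]$ is. So the set of fully stable networks is disconnected. The sink has total weight $0$ when $A=0$, and $c$ when $A=4c$. Thus (2) and (3) both fail on a bipartite graph. $\square$

## 6 Discussion

Each of the three directions in which [8] extends matching can make a disturbance grow. An amplifying agent enlarges it, a coalition of three passes it to two agents, and a reactive observer copies it. Under our assumptions, and unless PPAD = FP, these are exactly the obstacles to efficient computation on unrestricted networks. Several questions remain.

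First, (RC) cannot simply be weakened to concavity. The payoff $\min\{y_1,y_2,y_3\}-\|y\|/4$ on $[0,1]^3$, with budget $3$, is amplifying. Yet games on graphs with such agents and linear agents are easy. One sets all their links to zero, where no single increase benefits them, and solves the remaining linear game. A classification covering such kinks, or covering ties, would need a different condition.

Second, for substitutable but amplifying payoffs on bipartite graphs, our running time is polynomial in $1/\varepsilon$. We do not know whether $\log(1/\varepsilon)$ is attainable. We also make no claim about computing exact solutions in finitely many steps.

Finally, our negative results use linear agents and freely chosen graphs, capacities and observed coalitions. Classes that exclude linear payoffs, or that restrict the pattern of externalities, may contain further tractable cases.

## A Omitted Proofs

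### A.1 Proof of Lemma 2.3

(1) Monotonicity is clear. If $y$ is feasible for the offers $z$, then the coordinate-wise minimum of $y$ and $z'$ is feasible for $z'$, and lies within $\|z-z'\|$ of $y$. This gives the Lipschitz bound. Together with the uniform continuity of $v$, it shows that $\hat v$ is continuous. If $(z_n,w_n)\to(z,w)$, any cluster point of $\mathrm{Ch}(z_n,w_n)$ is feasible for $z$ and attains $\hat v(z,w)$. By (U), it equals $\mathrm{Ch}(z,w)$.

(2) For $s\ge m$, the vector $\mathrm{Ch}(a,z_{-e})$ is still feasible, so it is chosen. Now let $s<m$, and suppose that $y=\mathrm{Ch}(s,z_{-e})$ has $y_e<s$. Then $y$ is a local maximizer for the offers $(a,z_{-e})$. By concavity it is a global one. So $y_e=m$, a contradiction.

(3) Let $y'$ be feasible for the offers $y[S]$, and write $h=y'-y=h^+-h^-$. We show that $v(y')\le v(y)$. If $h^+=0$, this follows from $\mathrm{Ch}(y)=y$.

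Otherwise, every $e$ with $h_e>0$ belongs to $S$. For each such $e$, put
$$\lambda_e=h_e/\|h^+\|,\qquad h^{(e)}=h_e\mathbf 1_e-\lambda_eh^-.$$
These vectors sum to $h$. We have $0\le y+h^{(e)}\le y[e]$ and
$$\|y+h^{(e)}\|=(1-\lambda_e)\|y\|+\lambda_e\|y'\|\le\beta.$$
Let $D$ be the directional derivative of $v$ at $y$. Since $\mathrm{Ch}(y[e])=y$, we get $D(h^{(e)})\le0$.

By (RC), $D$ is a sum of positively homogeneous functions of single coordinates. In each coordinate, no two of the vectors $h^{(e)}$ have opposite signs. Hence $D(h)=\sum_eD(h^{(e)})\le0$. Concavity gives $v(y')\le v(y)$, and (U) concludes. $\square$

### A.2 Proof of Lemma 2.4

(1) In a unilateral deviation by $i$, the observed weights do not change, so the gain is at most $g_i(x)$. In a deviation by $C$, the own weights of a member $i$ stay below $x^i[C]$, and their observed weights can only fall. By (PE), the gain of $i$ is at most $g_i(x,C)$.

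(2) The bound on $g_i(x)$ is condition 1 of Definition 2.1. Let $g=\min_{i\in C}g_i(x,C)$. We may assume that $g>\varepsilon$. Put $t=(g-\varepsilon)/\Lambda$.

For $i\in C$, let $y^i=\mathrm{Ch}_i(x^i[C],w^i)$ and $t_i=y^i_C-x_C$. Lowering $y^i_C$ by $t_i^+$ gives a unilateral deviation, so $g\le\varepsilon+\Lambda t_i^+$. Hence $t\le t_i\le\alpha_C$.

Let each member $i$ move to $x^i+(t/t_i)(y^i-x^i)$. All members give $C$ the weight $x_C+t$, and none raises another weight. Since the game is plain, these moves are compatible, and they change no weight observed by a member of $C$. They form a feasible deviation. By concavity, each member gains at least
$$\frac{tg}{\alpha_C}\ge\frac{(g-\varepsilon)^2}{\Lambda\alpha_C}.$$
This quantity is therefore at most $\varepsilon$, which is the claim. $\square$

### A.3 Proof of Proposition 3.1

Let $z'$ be obtained from $z$ by raising coordinate $e$. Put $y=\mathrm{Ch}(z)$, $y'=\mathrm{Ch}(z')$ and $\Delta=y'-y$.

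(1) Suppose that $h\ne0$ lies between $0$ and $\Delta$ in every coordinate. Separability and concavity give
$$v(y+h)+v(y'-h)\ge v(y)+v(y').$$
By (U), it is then impossible that $y+h$ is feasible for $z$ and $y'-h$ is feasible for $z'$. For small $t>0$, each of the following cases would provide such a vector $h$.

- If $\Delta_f>0$ for some $f\ne e$, and $\Delta_k<0$ for some $k$, take $h=t(\mathbf 1_f-\mathbf 1_k)$.
- If $\Delta_f>0$ for some $f\ne e$, and $\Delta\ge0$, take $h=t\mathbf 1_f$.
- If $\|y'\|<\|y\|$, take $h=-t\mathbf 1_k$ for some $k$ with $\Delta_k<0$.

So (SUB) and the law of aggregate demand hold, and they imply (NA).

(2) Here $\|\mathrm{Ch}(z)\|=\min\{\beta,\|z\|\}$. The law of aggregate demand holds, so (SUB) implies (NA). Conversely, suppose that $\Delta_f>0$ for some $f\ne e$. Then $y_f<z_f$, so the budget is exhausted at $z$, and hence at $z'$. Therefore
$$\Delta_e=-\sum_{k\ne e}\Delta_k<\sum_{k\ne e}|\Delta_k|,$$
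and (NA) fails.

(3) The budget constraint is redundant. Put $\xi=\nabla v(y)-\nabla v(y')$, so that $\Delta=K\xi$. For $f\ne e$, the weight $f$ ranges over the same interval in both problems. The first-order conditions therefore give $\xi_f\Delta_f\le0$.

We can thus choose $\sigma\in\{-1,1\}^d$ with $\sigma_f\xi_f\ge0$ for all $f$, and $\sigma_f\Delta_f\le0$ for all $f\ne e$. Diagonal dominance gives $\sigma_f(K\sigma)_f\ge0$ for every $f$. Hence
$$0\le\sum_f\xi_f(K\sigma)_f=\sigma\cdot\Delta\le\Delta_e-\sum_{f\ne e}|\Delta_f|.\qquad\square$$

### A.4 Proof of Lemma 5.2

A solution of the gate equations is feasible. Since $\hat v_i$ is non-decreasing in the offers, it satisfies $g_i(x)=0$, and $g_i(x,C)=0$ for every $C\in O_i$. It is therefore fully stable by Lemma 2.4(1). A solution exists by Brouwer's theorem, applied to the self-map of $\{x:0\le x\le\alpha\}$ that gives each coalition the weight chosen by its tail.

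We now prove the approximate statement. It also shows that every fully stable network solves the gate equations. Let $x$ be $\varepsilon$-fully stable. Write $o(1)$ for a quantity bounded by a function of $\varepsilon$ that tends to $0$ with $\varepsilon$ and depends only on the finite list.

**Step 1.** For each specification, the pair $(x^i,w^i)$ ranges over a compact set, on which the gains and the choices are continuous. We have $g_i(x)\le\varepsilon$. So (U), Lemma 2.3(3) and compactness give, for every $S\subseteq\mathcal E^i$,
$$g_i(x,C)=o(1)\text{ for all }C\in S\quad\Longrightarrow\quad\|x^i-\mathrm{Ch}_i(x^i[S],w^i)\|=o(1).\tag{A.1}$$
It remains to show that $g_i(x,C)=o(1)$ whenever $i$ is the tail of $C$. We then conclude by (A.1) with $S=O_i$.

By Lemma 2.4(2), some member $j$ of $C$ has $g_j(x,C)=o(1)$. If $j$ is the tail, we are done. If $j$ is a head, it suffices to show that $\alpha_C-x_C=o(1)$, because
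$$g_i(x,C)\le\varepsilon+\Lambda(\alpha_C-x_C).$$

**Step 2. The head $j$ is linear.** The budget of $j$ covers all their inputs at capacity. So $j$ can raise $x_C$ to $\alpha_C$ while lowering their outputs by a total of at most $\alpha_C-x_C$. Inputs have positive coefficients, larger than those of outputs. Hence $g_j(x,C)\ge\kappa(\alpha_C-x_C)$ for some $\kappa>0$ depending only on the list. This settles every coalition whose heads are all linear.

**Step 3. The head $j$ is not linear.** Then $C$ is the only input of $j$, and the outputs of $j$ have only linear heads. By Step 2, $g_j(x,C')=o(1)$ for every output $C'$ of $j$. So (A.1) applies with $S=\mathcal E^j$, and gives
$$x_C=\mathrm{Ch}_j(\alpha^j,w^j)_C-o(1)=\alpha_C-o(1).\qquad\square$$

### A.5 Proof of Proposition 3.6

(1) Suppose that all agents of $\Gamma_{p,\beta'}$ have types satisfying (NA). Let $x$ be fully stable, and take $z$ from Lemma 4.2(2). For each link $C$, choose a member $i(C)$ with $z^{i(C)}_C=\alpha_C$. Let $I$ be the set of links with $0<x_C<\alpha_C$, and let $J$ be the set of agents whose budget is exhausted.

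Since $x^i=\mathrm{Ch}_i(z^i)$, there are Lagrange multipliers $\lambda_i$, equal to zero outside $J$, such that
$$\partial_Cv_{i(C)}(x^{i(C)})-\lambda_{i(C)}=p_C\quad(C\in I),\qquad\sum_{C\ni i}x_C=\beta'_i\quad(i\in J).$$
Here $v_i$ is the payoff of $i$ in $\Gamma$.

Fix $I$, $J$, the members $i(C)$, and the weights outside $I$, each of which is $0$ or $\alpha_C$. There are finitely many such patterns. For each of them, the left-hand sides define a continuously differentiable map of $(x_I,\lambda_J)$, from an open subset of $\mathbb R^{I}\times\mathbb R^{J}$ to $\mathbb R^{I}\times\mathbb R^{J}$. This map does not depend on $(p,\beta')$.

By Sard's theorem, outside a null set of $(p,\beta')$, the vector $(p_I,\beta'_J)$ is a regular value for every pattern. Each system then has only isolated solutions, so the set of fully stable networks is countable. By Theorem 3.5, this set is non-empty and path-connected. It is therefore a single point.

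(2) Take the loop of Section 5.4. Give each linear agent one more unit of budget and a new output of capacity $1$, ranked first among their outputs. Its head is a new linear agent with budget $2$ and no other link. The game remains bipartite, and the loop map $\varphi$ is unchanged. Now the budget of every linear agent strictly exceeds the total capacity of their inputs. For agents of type $\tau$, we have the strict inequality $s'<m$ from the proof of Lemma 5.3.

For small $p$, the linear agents keep positive coefficients and the same rankings. By strict concavity and the maximum theorem, the choice function of $\tau$ is single-valued and jointly continuous in the offers, the costs and the budget. So for $(p,\beta')$ near $(0,\beta)$, the game $\Gamma_{p,\beta'}$ is still a circuit, and its loop map is uniformly within $c$ of $\varphi$.

This loop map sends each of the intervals $[0,c]$ and $[3c,4c]$ into itself, so it has a fixed point in each. By Lemma 5.2, these give two distinct fully stable networks. $\square$
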